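# A Tree-Cotree Proof of the Topological Guarantee of Topograph

Claude

*Autonomous unpublished manuscript*

## Abstract

The Topograph loss of Lux et al. (2025) comes with a strong guarantee: when it vanishes, the union of prediction and ground truth deformation retracts onto each of them, and each of them deformation retracts onto their intersection. The original argument is a sketch. It determines the homeomorphism type of every misclassified region and the arrangement of its boundary, and then treats disks and annuli separately. We give a complete, elementary proof that never determines the shape of a region. We remove the region's rectangles one at a time, starting from the background. What remains is a forest attached to the foreground, which we prune. The only global property of the plane that enters is a parity count, which we also prove.

## 1 Introduction

A segmentation can be correct on almost every pixel and still cut a vessel or merge two cells. Topology-aware loss functions penalize such errors, and a natural way to compare them is to ask what zero loss implies. Equal Betti numbers say nothing about where the topological features lie. Stronger guarantees therefore concern inclusion maps.

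Lux et al. (2025, Proposition 2.1) obtain such a guarantee from a condition on neighbors. Suppose that every misclassified region borders exactly one correct foreground region and exactly one correct background region. Then the four inclusions between intersection, prediction, ground truth and union are inclusions of deformation retracts.

Their proof sketch describes the closure of each region as a disk with holes, argues that there is at most one hole, and determines how the two neighbors divide the boundary of the resulting disk or annulus. Written out in full, the first step rests on the classification of compact planar surfaces, and the other two rest on separation arguments of Jordan type.

**Our contribution.** We prove the same proposition without any of these three steps. Our proof

1. applies one argument to all regions and all four inclusions, with no distinction between disks and annuli;
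2. uses no classification of surfaces, Schoenflies theorem or homology, and needs only a parity count in place of the Jordan curve theorem;
3. constructs the retractions explicitly, one rectangle or one edge at a time.

**Related Work.** Guarantees at zero loss were given earlier by Hu et al. (2019) for Betti numbers and by Stucki et al. (2023) for spatially matched features. The combined component graph, the two thickening radii and the idea of treating one region at a time are taken from Lux et al. (2025). We know of no proof of their proposition outside their paper.

The closest earlier results come from thinning. Ronse (1986) characterized, in terms of foreground and background components, the sets that can be removed from a planar image by successively deleting simple pixels. Passat et al. (2010) extended results of this kind to cubical complexes in two-dimensional pseudomanifolds. We do not use these theorems.

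Our tools are classical. The main step is a relative version of the argument with interlocking trees that is attributed to von Staudt (1847) and now known as tree-cotree decomposition (Eppstein, 2003). The individual moves are the elementary collapses of Whitehead (1939). The parity count is the usual ray-crossing argument for polygons (Courant & Robbins, 1941). Our contribution is to apply these tools directly to the condition on neighbors.

## 2 Method

We first recall the setting and place both images on a common grid. We then translate the condition on neighbors into the connectedness of two sets, one open and one closed. The open set lets us remove all rectangles of a misclassified region, and the closed set lets us retract what is left.

### 2.1 The combined component graph and its loss

For a binary image $I\in\{0,1\}^{h\times w}$, let $F(I)\subset\mathbb R^2$ be the union of the closed unit squares of its foreground pixels. Let $F_\delta(I)$ be the closed $\delta$-neighborhood of $F(I)$ in the maximum norm. Given a prediction $P$ and a ground truth $G$, put

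$$X=F_\epsilon(P),\qquad Y=F_{2\epsilon}(G).$$

The radius $\epsilon>0$ is meant to be small, but we need only $3\epsilon\notin\mathbb Z$. The plane splits into four *classes*:

$$\mathrm{TP}=X\cap Y,\qquad \mathrm{TN}=\mathbb R^2\setminus(X\cup Y),\qquad \mathrm{FP}=X\setminus Y,\qquad \mathrm{FN}=Y\setminus X.$$

The first two are *correct* and the last two are *incorrect*. A *component* is a connected component of a class. Two components are *neighbors* if their closures have infinitely many points in common. This relation defines the combined component graph $\mathcal G(P,G)$. Lux et al. work on the sphere, but adding a point at infinity to the open set $\mathrm{TN}$ does not change the graph.

An incorrect component is *regular* if it has exactly one neighbor in $\mathrm{TP}$ and exactly one in $\mathrm{TN}$. Otherwise it is *critical*. The loss $\mathcal L_{CG}(P,G)$ is a sum of positive terms, one for each critical component. Thus $\mathcal L_{CG}(P,G)=0$ means that every incorrect component is regular.

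All deformation retractions below are strong, that is, they fix their target pointwise at all times.

### 2.2 Regular components on a common grid

Draw all horizontal and vertical lines with coordinate in $\mathbb Z\pm\epsilon$ or in $\mathbb Z\pm2\epsilon$. They divide the plane into *cells*: vertices, open edges, and open rectangles, which we call *tiles*. Two tiles are *adjacent* if they share an edge. Both $X$ and $Y$ are finite unions of closed tiles. Hence every component is a union of cells, and only finitely many cells are incorrect.

The sets $\mathbb Z\pm\epsilon$ and $\mathbb Z\pm2\epsilon$ are disjoint. This has two consequences.

**(G1)** *Every cell lies in the closure of a tile of its own component.*

It suffices to find such a tile in the same class. A thickened pixel of $P$ and one of $G$ are disjoint or meet in a rectangle of positive area, so $\mathrm{TP}$ is a union of closed tiles. For a cell of $\mathrm{FP}$, take an incident tile of $X$. It lies outside $Y$ because $Y$ is closed. The class $\mathrm{FN}$ is symmetric, and for $\mathrm{TN}$ any incident tile will do.

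**(G2)** *Adjacent tiles that are both correct, or both incorrect, lie in the same component.*

If their classes differed, their common edge would lie in both $\partial X$ and $\partial Y$, which is impossible. So the two tiles have the same class, and so does the edge between them.

**Lemma 2.1.** *Let $R$ be a regular component with neighbors $T\subseteq\mathrm{TP}$ and $N\subseteq\mathrm{TN}$. Then $T\cup R$ is closed and connected, and $N\cup R$ is open and connected.*

*Proof.* Let $S$ be a correct component with $\overline S\cap\overline R\neq\emptyset$. By (G1), a tile of $S$ touches a tile of $R$. If they touch only at a corner, a third tile at that corner is adjacent to both, and by (G2) it belongs to $S$ or to $R$. Hence some tile of $S$ is adjacent to a tile of $R$. In particular, $S$ is $T$ or $N$.

Assume $R\subseteq X\setminus Y$, the other case being symmetric. A point of $\overline R\setminus R$ lies in $X$ but not in $\mathrm{FP}$, so it lies in $\mathrm{TP}$ and therefore in $T$. Thus $T\cup R=T\cup\overline R$ is a union of two closed connected sets that meet.

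Now let $p\in R$. A cell whose closure contains $p$ lies outside $Y$. It is therefore in $\mathrm{FP}$, and then in $R$, or in $\mathrm{TN}$, and then in $N$. These cells cover a neighborhood of $p$, and $N$ is open, so $N\cup R$ is open. It is connected because an edge between a tile of $R$ and a tile of $N$ lies in $R\cap\overline N$. ∎

The next lemma is the only place where the global topology of the plane enters.

**Lemma 2.2.** *For every cycle $\gamma$ of grid edges, the tiles can be colored with two colors so that adjacent tiles differ in color exactly when their common edge belongs to $\gamma$.*

*Proof.* Color each tile by the parity of the number of horizontal edges of $\gamma$ below it in its column. The claim is clear for tiles sharing a horizontal edge. Suppose two tiles share a vertical edge $f$, and let $V$ be the set of grid vertices directly below $f$, including its lower endpoint. The edges with exactly one endpoint in $V$ are $f$ and the horizontal edges below the two tiles. The cycle enters $V$ as often as it leaves, so it uses an even number of these edges. Hence the colors differ exactly when it uses $f$. ∎

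### 2.3 Topological guarantees

**Proposition 2.3** (Lux et al., 2025). *If $\mathcal L_{CG}(P,G)=0$, then every arrow in the following diagram is the inclusion of a deformation retract:*

$$
\begin{array}{ccc}
F_\epsilon(P)\cap F_{2\epsilon}(G) & \hookrightarrow & F_\epsilon(P)\\
\downarrow & & \downarrow\\
F_{2\epsilon}(G) & \hookrightarrow & F_\epsilon(P)\cup F_{2\epsilon}(G).
\end{array}
$$

*Proof.* Let $R$ be an incorrect component. It is regular, with neighbors $T\subseteq\mathrm{TP}$ and $N\subseteq\mathrm{TN}$. We first show that $T\cup R$ deformation retracts onto $T$.

*Step 1: Remove the tiles.* A path between two tiles in an open set can be moved off the grid vertices. So, by Lemma 2.1, any two tiles of $N\cup R$ are joined by a chain of adjacent tiles that crosses only edges of $N\cup R$. The same holds with $N$ in place of $N\cup R$.

Searching outward from $N$, we can therefore list the tiles of $R$ as $Q_1,\dots,Q_m$ so that each $Q_i$ shares an edge $e_i\subseteq N\cup R$ with a tile of $N$ or with an earlier $Q_j$. Since $T\cup R$ is closed, $e_i\subseteq R$.

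Delete $Q_i\cup e_i$ from $T\cup R$ for $i=1,\dots,m$ in turn. At the $i$-th deletion, the tile on the other side of $e_i$ is absent. Pushing $e_i$ across $Q_i$ onto the other three sides thus realizes the deletion as a deformation retraction. The result $K$ is a closed connected union of cells. It contains $T$ and has no tile outside $T$.

*Step 2: Prune the forest.* Let $\gamma$ be a cycle of edges in $K$, and color the tiles as in Lemma 2.2. The cycle uses no edge of $N$, so all tiles of $N$ have the same color. It uses no $e_i$, so $Q_1,\dots,Q_m$ have this color too. Every edge of $R$ lies between two tiles of the open set $N\cup R$, and hence is not on $\gamma$. Thus every cycle of $K$ lies in $T$.

Contracting $T$ to a point turns $K$ into a finite connected graph $K/T$. Because $T$ is connected, a cycle or loop in this graph could be completed, by an edge path in $T$ if necessary, to a cycle of $K$ that uses an edge of $R$. So $K/T$ is a tree, which we root at $T$. Repeatedly retracting a leaf other than the root along its edge gives a deformation retraction of $K$ onto $T$.

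*Step 3: Combine the components.* Let $Z$ be the union of $\mathrm{TP}$ and any set of incorrect components other than $R$. By Lemma 2.1, both $Z$ and $T\cup R$ are closed, and their intersection is $T$. The deformation retraction of $T\cup R$ onto $T$ therefore extends by the identity to one of $Z\cup R$ onto $Z$. The four spaces in the diagram are

$$\mathrm{TP},\qquad \mathrm{TP}\cup\mathrm{FP},\qquad \mathrm{TP}\cup\mathrm{FN},\qquad \mathrm{TP}\cup\mathrm{FP}\cup\mathrm{FN}.$$

Each arrow adds finitely many incorrect components, and we retract them one after another. ∎

In particular, the inclusion of the intersection into the union induces an isomorphism in homology. The DIU metric of Lux et al., which adds the dimensions of the kernel and cokernel of this map, therefore vanishes at zero loss.

## 3 Conclusion

The guarantee of the Topograph loss follows from two searches on a grid. The unique background neighbor of a regular component gives an order in which to remove its tiles, and it rules out cycles in what remains. The unique foreground neighbor then serves as the root of a tree. At no point do we need to know whether the component is a disk or an annulus, or how its boundary is divided.

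**Limitations and future work.** Like the original proposition, our result is planar, and the condition on neighbors is not sufficient in general. On a torus, let $T$ and $R$ be two rectangles that together form a nonseparating annulus, and let $N$ be the complement. Then $R$ has one neighbor of each kind, but $T\cup R$ does not deformation retract onto $T$. So some input such as Lemma 2.2 is unavoidable. In three dimensions, the same failure occurs when $T$ is a solid torus and $R$ plugs its hole. A guarantee for volumetric images must therefore use more than the number of neighbors.
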